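\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,mathrsfs}

\newenvironment{proof}{\noindent{\bf Proof:\;}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}

\title{\bf Uniform convergence of linear conic lower bounds for accessible optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion and Pauwels proved that maximizing sequences of the dual linear program of a polynomial optimal control problem converge to the value function along optimal trajectories, in the mean over the initial distribution. We determine when the mean can be removed. For relaxed controls, compact constraint sets and feasible initial data, we give an exact formula for the largest error that a dual solution with a given optimality gap can make at a given point. We then show that every maximizing sequence converges, at all positive times, along every optimal trajectory starting at a point of strong accessibility interior to the support of the initial distribution. Away from the initial time, convergence is uniform over compact sets of such starting points on which the value is continuous. For absolutely continuous initial distributions, accessibility is necessary. If the initial density is bounded below and the value is Lipschitz near the starting point, a gap $\varepsilon$ gives an error $O(\varepsilon^{1/(Q+1)}+\varepsilon/t^Q)$ at time $t$, where the integer $Q$ is computed from Lie brackets of the dynamics. Neither term can be improved in general.
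\end{abstract}

\section{Motivation}

A nonlinear optimal control problem can be written as a linear program (LP) on occupation measures. The dual LP searches for smooth subsolutions of the Hamilton-Jacobi-Bellman equation, which are lower bounds on the value function $v^*$, see \cite{fv89,v93}. For polynomial data, it was shown in \cite{lhpt08} that these LPs can be solved with the moment-sum-of-squares (SOS) hierarchy. The objective of the dual LP only involves the integral of a subsolution against the initial distribution $\xi_0$, so one has to ask what a nearly optimal subsolution says about the value function at individual points.

Henrion and Pauwels \cite{hp14} gave two answers. If $\xi_0$ is a Dirac mass, every maximizing sequence $(v_k)$ converges to $v^*$ uniformly along optimal trajectories. For a general $\xi_0$, their Theorem 2 states that
\begin{equation}\label{hp}
0\le\int (v^*-v_k)(t,x)\,\xi_t(dx)\le\int (v^*-v_k)(0,x)\,\xi_0(dx)\to0,
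\end{equation}
where $\xi_t$ is the distribution of the state at time $t$ under an optimal occupation measure. Later work has also measured the error in the mean. For discounted problems, rates in terms of the degree were obtained in \cite{khj17} and improved in \cite{stl24}. For an objective integrated over time and space, Jones and Peet \cite{jp20} proved $L^1$ convergence of SOS subsolutions, and convergence in volume of their sublevel sets. By themselves, such estimates give no information at a prescribed point of zero mass.

The purpose of this paper is to replace (\ref{hp}) by pointwise and uniform estimates, valid for all maximizing sequences. Theorem \ref{exact} computes the worst possible error at a point, and gives a necessary and sufficient condition for uniform convergence on a set. Theorem \ref{uniform} establishes convergence at positive times along the optimal trajectories which start in the interior of the support of $\xi_0$ and outside the algebraic set $S$ where the Lie rank condition for strong accessibility fails. State and terminal constraints are allowed, and $v^*$ may be discontinuous. Continuity of $v^*(0,\cdot)$ on a compact set of starting points gives uniformity. Lipschitz continuity and a lower bound on the density of $\xi_0$ give a rate. Theorem \ref{sharp} shows that for absolutely continuous $\xi_0$ both $S$ and the initial time must be excluded, and that the rate is optimal. Theorem \ref{regular} improves the exponent on nonsingular trajectories, and Theorem \ref{spacetime} treats objectives integrated over time and space. To our knowledge these results are new.

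Several of the tools are not. Lemma \ref{smooth} is a version with optional stopping of the duality of \cite{fv89,v93}, proved by the usual penalization and mollification. Lemma \ref{lower} is a quantitative form of the accessibility theorems of \cite{sj72,k74}. Its proof combines the commutator flows of the ball-box theorem \cite{nsw85,j12} with the vanishing order of Jacobians of iterated flows, a device used in \cite{cnsw99}. Bounding a subsolution by averaging over a family of trajectories is familiar from first order mean field games \cite{c15}. A related regularizing effect, for Hamilton-Jacobi equations under the Kalman rank condition, is proved in \cite{gm26}.

\section{Relaxed polynomial optimal control}

Let $n\ge1$ and $T>0$. Let $X\subset\R^n$, $X_T\subset X$ and $U\subset\R^m$ be compact, and let $f\in\R[x,u]^n$, $l\in\R[x,u]$, $l_T\in\R[x]$. We write $z=(t,x)$ and $Z:=[0,T]\times X$. The Lebesgue measure of a set $B$ is $|B|$, and $a_+:=\max(a,0)$. The letters $C$ and $\kappa$ denote positive constants which may change from line to line.

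A relaxed control is a measurable family $(\omega_t)$ of probability measures on $U$. A \emph{trajectory} is a solution of
\[
\dot x(t)=\langle f(x(t),\cdot),\omega_t\rangle
\]
on a compact interval, possibly reduced to a point, and its cost is $\int\langle l(x(t),\cdot),\omega_t\rangle dt$. An \emph{arc} is a trajectory whose graph lies in $Z$. For $z',z\in Z$, let $c(z',z)$ be the least cost of an arc from $z'$ to $z$, equal to $+\infty$ if there is none. The value function is
\[
v^*(z):=\min_{x\in X_T}\; c(z,(T,x))+l_T(x).
\]
An \emph{optimal arc} is an arc on $[0,T]$ which ends in $X_T$ and attains $v^*(0,x(0))$. We work with this relaxed value throughout, so the absence of a relaxation gap \cite[Assumption 1]{hp14} is not needed. Under that assumption, $v^*$ is the value function of \cite{hp14} on the domain of the latter.

We use the classical compactness property of relaxed controls \cite{w72}, valid for continuous $f$ and $l$: a sequence of trajectories with graphs in a bounded set has a subsequence along which the time intervals converge, the states converge uniformly to a trajectory, and the costs converge to its cost. Hence $c$ and $v^*$ are lower semicontinuous, and the minima above are attained when finite. On its domain ${\mathscr A}:=\{v^*<\infty\}$ the function $v^*$ is bounded. For $z',z\in\mathscr A$, define the \emph{detour cost}
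\[
D(z',z):=c(z',z)+v^*(z)-v^*(z')\in[0,+\infty].
\]
It is the price of having to pass through $z$ when starting from $z'$. By the principle of optimality, it vanishes when $z'$ and $z$ lie in this order on an optimal arc.

\section{Dual LP}

\subsection{Admissible functions}

Let $\mu_0$ be a probability measure on $Z$. As in \cite{hp14}, the initial data are supposed to be feasible, and the following holds in the whole paper.

\begin{assumption}[Feasibility]
The support of $\mu_0$ is contained in $\mathscr A$.
\end{assumption}

With ${\mathcal L}v:=\partial v/\partial t+\mathrm{grad}\,v\cdot f$, the dual LP reads
\begin{equation}\label{dual}
\begin{array}{ll}
\sup_v & \langle v,\mu_0\rangle\\
\mathrm{s.t.} & l+{\mathcal L}v\ge0 \text{ on } Z\times U,\\
& l_T-v(T,\cdot)\ge0 \text{ on } X_T,
\end{array}
\end{equation}
where $v$ is continuously differentiable near $Z$. For an admissible $v$, its error and its gap are
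\[
e_v:=v^*-v,\qquad \gamma(v):=\langle e_v,\mu_0\rangle .
\]

\begin{lemma}[Propagation of the error]\label{prop}
Let $v$ be admissible. Then $e_v\ge0$ on $Z$ and
\begin{equation}\label{sub}
v(z')\le c(z',z)+v(z)\qquad\text{for all } z',z\in Z.
\end{equation}
The error is nonincreasing along optimal arcs. If $z\in\mathscr A$ and $D(\cdot,z)\le a$ on a Borel set $P\subset\mathscr A$ with $\mu_0(P)>0$, then
\begin{equation}\label{average}
e_v(z)\le a+\gamma(v)/\mu_0(P).
\end{equation}
\end{lemma}

\begin{proof}
Integrating $l+{\mathcal L}v\ge0$ along an arc gives (\ref{sub}), and the terminal constraint then gives $v\le v^*$. On $\mathscr A$, inequality (\ref{sub}) reads $e_v(z)\le e_v(z')+D(z',z)$. This yields the monotonicity, already observed in \cite{hp14}. Integrating over $z'\in P$ yields (\ref{average}).
\end{proof}

\subsection{Polynomial subsolutions below an obstacle}

To see how large the error can be, we need a supply of admissible functions.

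\begin{lemma}[Approximation of a stopping problem]\label{smooth}
Let $g:Z\to\R\cup\{+\infty\}$ be lower semicontinuous and not identically infinite, and let $V(z'):=\min_{z\in Z}c(z',z)+g(z)$. There are polynomials $p_j$, uniformly bounded below on $Z$, such that $l+{\mathcal L}p_j>0$ on $Z\times U$, $p_j<g$ on $Z$, and $p_j\to V$ pointwise on $Z$.
\end{lemma}

\begin{proof}
In this proof we multiply $f$ and $l$ by a smooth compactly supported function of $x$ equal to one near $X$. They become bounded and Lipschitz in $x$, uniformly in $u\in U$, and the arcs are unchanged. On $\R^{1+n}$, let
\[
\delta(z):=\min(1,\mathrm{dist}(z,Z)),\qquad g_j(z):=\min_{z'\in Z}\,g(z')+j|z-z'|.
\]
The function $g_j$ is Lipschitz, $g_j\ge\min g+j\delta$, and $g_j$ increases to $g$ on $Z$. For $(s,y)\in[-1,T+1]\times\R^n$, let
\[
w_j(s,y):=\inf\;\int_s^t\big(\langle l(x(\tau),\cdot),\omega_\tau\rangle+j\delta(\tau,x(\tau))\big)d\tau+g_j(t,x(t)),
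\]
where the infimum is over $t\in[s,T+1]$ and over all trajectories with $x(s)=y$. The sequence $w_j$ is nondecreasing and uniformly bounded below. It satisfies $w_j\le g_j$ everywhere and $w_j\le V$ on $Z$.

We claim that $w_j\to V$ on $Z$. Let $z'\in Z$ be such that $\lim w_j(z')$ is finite, and take $1/j$-minimizers for $w_j(z')$, with end points $z_j$. Along them $j\int\delta$ and $j\delta(z_j)$ are bounded. A subsequence therefore converges to an arc from $z'$ to some $z\in Z$. For each $i$ we have $\liminf_j g_j(z_j)\ge\lim_j g_i(z_j)=g_i(z)$, so $\liminf_j g_j(z_j)\ge g(z)$. Hence $\lim w_j(z')\ge c(z',z)+g(z)\ge V(z')$, which proves the claim.

By Gronwall's lemma, $w_j$ is Lipschitz in $y$. It is also Lipschitz in $s$. Indeed, for $s<s'$, dynamic programming gives $w_j(s,y)\le w_j(s',y)+C_j(s'-s)$. The inequality with the two values exchanged follows by cutting a competitor at time $s'$ if it stops later, and from $w_j\le g_j$ if it stops earlier. Dynamic programming with constant controls gives $l+j\delta+{\mathcal L}w_j\ge0$ for all $u\in U$ wherever $w_j$ is differentiable, that is, almost everywhere.

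Since $f$, $l$, $\delta$ and $w_j$ are Lipschitz and $\delta=0$ on $Z$, the mollification $w_j^\eta$ at scale $\eta<1$ satisfies $|w_j^\eta-w_j|\le C_j\eta$ on $Z$ and $l+{\mathcal L}w_j^\eta\ge-C_j\eta$ on $Z\times U$. Take $\eta$ small and approximate $w_j^\eta$ in the ${\mathscr C}^1$ norm by a polynomial $\tilde p_j$, so that $|\tilde p_j-w_j|<1/j$ and $l+{\mathcal L}\tilde p_j>-1/j$ on these sets. Then $p_j:=\tilde p_j-(1+T-t)/j$ has the required properties.
\end{proof}

Take $g=l_T$ on $\{T\}\times X_T$ and $g=+\infty$ elsewhere. Then $V=v^*$, and by dominated convergence the value of LP (\ref{dual}) is $\langle v^*,\mu_0\rangle$. A \emph{maximizing sequence} is thus a sequence of admissible functions with $\gamma(v_k)\to0$.

If the constraint sets have Archimedean semialgebraic descriptions, polynomials satisfying the constraints strictly have SOS certificates \cite{p93}. The moment-SOS hierarchy then produces maximizing sequences, and all our upper bounds apply to them. Our lower bounds describe what can be inferred from the gap alone. They are not statements about the exact optimizers of a given degree.

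\section{Approximation at a given point}

For $z\in\mathscr A$, $\varepsilon>0$ and $a\ge0$, let
\[
W(z,\varepsilon):=\sup\{e_v(z): v\text{ admissible},\ \gamma(v)\le\varepsilon\},\qquad
\Psi_z(a):=\int (a-D(z',z))_+\,\mu_0(dz').
\]

\begin{theorem}[Exact worst-case error]\label{exact}
For every $z\in Z$ and $r\in\R$,
\begin{equation}\label{formula}
\inf\{\gamma(v): v\text{ admissible},\ v(z)\le r\}=\int\big(v^*(z')-c(z',z)-r\big)_+\,\mu_0(dz').
\end{equation}
The infimum is the same over polynomials satisfying all the inequalities strictly. For $z\in\mathscr A$ and $\varepsilon>0$,
\begin{equation}\label{W}
W(z,\varepsilon)=\sup\{a\ge0:\Psi_z(a)\le\varepsilon\}.
\end{equation}
All maximizing sequences converge to $v^*$ uniformly on a set $\Gamma\subset\mathscr A$ if and only if $\inf_{z\in\Gamma}\mu_0\{D(\cdot,z)<a\}>0$ for every $a>0$.
\end{theorem}

\begin{proof}
Let $V:=\min(v^*,c(\cdot,z)+r)$. The right-hand side of (\ref{formula}) is $\langle v^*-V,\mu_0\rangle$. By Lemma \ref{prop}, an admissible $v$ with $v(z)\le r$ satisfies $v\le V$, which gives one inequality. For the other, let $g$ be the minimum of two functions, one equal to $l_T$ on $\{T\}\times X_T$, the other equal to $r$ at $z$, and both infinite elsewhere. The value of the corresponding stopping problem is $V$. The polynomials of Lemma \ref{smooth} are strictly admissible and satisfy $p_j(z)<r$. By dominated convergence, $\gamma(p_j)\to\langle v^*-V,\mu_0\rangle$.

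With $r=v^*(z)-a$, formula (\ref{formula}) says that $\Psi_z(a)$ is the infimum of $\gamma(v)$ under the constraint $e_v(z)\ge a$. In particular $\Psi_z(e_v(z))\le\gamma(v)$, which gives ``$\le$'' in (\ref{W}). The function $\Psi_z$ is convex and vanishes at $0$. So if $\Psi_z(a)\le\varepsilon$ and $0\le a'<a$, then $\Psi_z(a')<\varepsilon$, and $W(z,\varepsilon)\ge a'$. This gives ``$\ge$''.

The same description of $\Psi_z$ shows that all maximizing sequences converge uniformly on $\Gamma$ if and only if $\inf_{z\in\Gamma}\Psi_z(a)>0$ for every $a>0$. The last assertion now follows from
\begin{equation}\label{psi}
\tfrac a2\,\mu_0\{D(\cdot,z)<\tfrac a2\}\le\Psi_z(a)\le a\,\mu_0\{D(\cdot,z)<a\}.
\end{equation}
\end{proof}

For $\mu_0=\delta_{z_0}$ we obtain $W(z,\varepsilon)=\varepsilon+D(z_0,z)$. This contains the estimate of \cite[Theorem 1]{hp14} and shows that it is best possible. For a diffuse $\mu_0$, convergence at $z$ depends on the mass of the initial data from which $z$ can be reached cheaply. We estimate this mass next.

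\section{Backward reachable sets}

Consider the vector fields $F_u:=\partial_t+\sum_i f_i(x,u)\partial_{x_i}$ on $\R^{1+n}$, for $u\in U$. Let $r_k(x)$ be the dimension of the space spanned at $(t,x)$ by their Lie brackets of length at most $k$, the fields themselves having length one. It does not depend on $t$. With $r_0:=0$, define
\[
Q(x):=-1+\sum_{k\ge0}\big(n+1-r_k(x)\big),\qquad S:=\{x\in\R^n:Q(x)=\infty\}.
\]
The condition $x\notin S$ is the rank condition for strong accessibility \cite{sj72}. When it holds, $Q(x)+1$ is the least total length of $n+1$ brackets which are independent at $x$. Thus $Q\ge n$, and $Q$ is upper semicontinuous. The set $S$ is the common zero set of polynomial determinants, so it is either $\R^n$ or an algebraic set of measure zero.

The linear span of the $F_u$ is finite-dimensional, and we fix a basis $F_1,\dots,F_p$ among them. The brackets of this basis give the same numbers $r_k$. The velocity of the graph of any trajectory is a combination of the $F_i$ with uniformly bounded measurable coefficients.

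Let $B_s(x)$ be the set of states from which some trajectory reaches $x$ in time exactly $s$, regardless of the state constraints. For $x$ in a bounded set and $s$ small, these trajectories stay within distance $Cs$ of $x$, and $B_s(x)$ is compact. We use three published results.
\begin{itemize}
\item \emph{Gabrielov's theorem} \cite[Theorem 3.14]{bm88}. For a map which is real analytic near a compact box, the number of connected components of its fibers in the box is bounded.
\item \emph{Nagano's theorem} \cite{n66}. A family of real analytic vector fields partitions $\R^N$ into connected immersed submanifolds, called leaves, whose tangent space at each point is spanned by the fields and their brackets.
\item \emph{Volume of balls} \cite[Theorem 1]{nsw85}. Let $Y_1,\dots,Y_p$ be smooth vector fields whose brackets span $\R^N$ at a point, and let $H$ be the least total length of $N$ brackets independent there. The ball of radius $r$ is the set reached from this point by curves with velocity $\sum a_iY_i$ and $\int\sum|a_i|\le r$. For small $r$, its measure is at most $Cr^H$.
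\end{itemize}

\begin{lemma}[Large backward reachable sets]\label{lower}
Let $x_0\notin S$. There are $s_0,\kappa>0$ and a neighborhood of $x_0$ such that, for all $x$ in this neighborhood and $0<s\le s_0$:
\begin{enumerate}
\item[(a)] $|B_s(x)|\ge\kappa s^{Q(x_0)}$;
\item[(b)] for every $t$, there are a nonempty open set $P\subset(t-s,t)\times\R^n$ and a neighborhood $P'$ of $(t,x)$ such that each point of $P$ is joined to each point of $P'$ by a trajectory;
\item[(c)] some nonempty open set is contained in $B_s(x')$ for all $x'$ close enough to $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_0:=(0,x_0)$, $Q:=Q(x_0)$ and $\nu:=Q-n$. Choose right-nested brackets $Y_0,\dots,Y_n$ of the $F_i$, independent at $z_0$, whose lengths $k_j$ add up to $Q+1$. Let $\Phi_j(\tau)$ be the iterated group commutator of the flows $\exp(\tau F_i)$ which corresponds to $Y_j$. It is a composition of flows $\exp(\pm\tau F_i)$, it is analytic, and it has the classical expansion $\Phi_j(\tau)(z)=z\pm\tau^{k_j}Y_j(z)+O(\tau^{k_j+1})$, see \cite{j12}. The map $H(\tau):=\Phi_n(\tau_n)\circ\dots\circ\Phi_0(\tau_0)(z_0)$ therefore satisfies
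\[
\frac{\partial H}{\partial\tau_j}=\pm k_j\tau_j^{k_j-1}\big(Y_j(z_0)+O(|\tau|)\big).
\]
So its Jacobian determinant vanishes at $0$ to order exactly $\sum_j(k_j-1)=\nu$.

Now give an independent time to each of the $M$ flows which appear in $H$:
\[
E(\sigma,z):=\exp(-\sigma_MF_{i_M})\circ\dots\circ\exp(-\sigma_1F_{i_1})(z).
\]
Then $H(\tau)=E(A\tau,z_0)$ for a constant matrix $A$. For $\sigma\ge0$, a piecewise constant control leads from $E(\sigma,z)$ to $z$ in time $\sum_i\sigma_i$. By the Cauchy-Binet formula, the matrix $\partial E/\partial\sigma$ has a minor $\Delta(\sigma,x)$ of size $n+1$ which, for $x=x_0$, vanishes at $\sigma=0$ to order at most $\nu$. Here $\Delta$ does not depend on the time coordinate of $z$.

For $x$ near $x_0$, one Taylor coefficient of $\Delta(\cdot,x)$ of degree at most $\nu$ stays away from zero. Let $h:=s/M\le1$. The Taylor polynomial of degree $\nu$ of $\sigma\mapsto\Delta(h\sigma,x)$ then has a coefficient of modulus at least $\kappa h^\nu$. By equivalence of norms on polynomials of degree at most $\nu$, its norm in $L^1([0,1]^M)$ is at least $\kappa h^\nu$. The remainder is $O(h^{\nu+1})$, uniformly in $x$. Hence, for $s_0$ small,
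\begin{equation}\label{mean}
h^{-M}\int_{[0,h]^M}|\Delta(\sigma,x)|\,d\sigma\ge\kappa s^\nu .
\end{equation}

Write $\sigma=(\sigma',\sigma'')$, where $\sigma'\in\R^{n+1}$ collects the variables which index the columns of the minor. By (\ref{mean}), there is $\sigma''\in[0,h]^{M-n-1}$ such that
\[
\int_{[0,h]^{n+1}}|\Delta(\sigma',\sigma'',x)|\,d\sigma'\ge\kappa s^{\nu+n+1}=\kappa s^{Q+1}.
\]
A point where $\Delta\ne0$ is isolated in its fiber under the analytic map $(\sigma,x)\mapsto(E(\sigma,(0,x)),\sigma'',x)$. By Gabrielov's theorem, applied on a fixed box, the number of such points in a fiber is bounded independently of $s$, $x$ and $\sigma''$. By the area formula, the image of $[0,h]^{n+1}$ under $\sigma'\mapsto E(\sigma',\sigma'',(0,x))$ has measure at least $\kappa s^{Q+1}$.

This image lies in $\{(-\tau,y):0\le\tau\le s,\ y\in B_\tau(x)\}$. So $|B_\tau(x)|\ge\kappa s^Q$ for some $\tau\le s$. The backward flow of a fixed constant control during the time $s-\tau$ maps $B_\tau(x)$ injectively into $B_s(x)$, with Jacobian at least $1/2$ if $s_0$ is small. This proves (a).

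By (\ref{mean}), there is $\sigma\in(0,h)^M$ with $\Delta(\sigma,x)\ne0$. Let $z:=(t,x)$. By the implicit function theorem, for all $(w,\tilde z)$ near $(E(\sigma,z),z)$ the equation $E(\tilde\sigma,\tilde z)=w$ has a solution $\tilde\sigma\in(0,h)^M$. This proves (b). For (c), take $t=s$ in (b), and move a nonempty time slice of $P$ back to time $0$ with a constant control.
\end{proof}

\begin{lemma}[Small backward reachable sets]\label{upper}
\mbox{}
\begin{enumerate}
\item[(a)] If $x\in S$, every trajectory through $x$ stays in $S$, and $|B_s(x)|=0$ for all $s\ge0$.
\item[(b)] If $x_0\notin S$, there are $C,s_0>0$ such that $|B_s(x)|\le Cs^{Q(x_0)}$ whenever $0<s\le s_0$ and $x_0\in B_s(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The graph of a trajectory stays in one Nagano leaf. Indeed, near any given time its differential equation can be solved within the leaf, and solutions are unique. If $x\in S$, the leaf through $(s,x)$ has dimension at most $n$, so it lies in $\R\times S$. Time is a submersion on this leaf, because $dt(F_u)=1$. The slice at time $0$ is thus an immersed manifold of dimension at most $n-1$. It contains $B_s(x)$, which proves (a).

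For (b), consider the points $\exp(\tau F_1)(0,y)$ with $0\le\tau\le s$ and $y\in B_s(x)$. For small $s$ they form a set of measure at least $s|B_s(x)|/2$. Each of them is reached from $(0,x_0)$ by going forward to $(s,x)$, backward to $(0,y)$, and forward along $F_1$. So they lie in the ball of radius $Cs$ around $(0,x_0)$ for the fields $F_i$, whose measure is at most $Cs^{Q(x_0)+1}$.
\end{proof}

\section{Uniform approximation over a set of initial conditions}

Except in Section \ref{sec:st}, we now take $\mu_0(dt,dx)=\delta_0(dt)\xi_0(dx)$ as in \cite{hp14}, and we denote by $X_0\subset X$ the support of $\xi_0$.

\subsection{Convergence along optimal arcs}

For $K\subset X_0$ and $0<\tau\le T$, let
\[
\Gamma(K,\tau):=\{(t,x(t)):\ \tau\le t\le T,\ x(\cdot)\text{ an optimal arc},\ x(0)\in K\}.
\]
Optimal occupation measures are superpositions of optimal arcs, see the proof of \cite[Theorem 2]{hp14}. So after time $\tau$, the set $\Gamma(K,\tau)$ carries the part of any optimal measure which is issued from $K$. We also need the one-sided modulus
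\[
\theta(r):=\sup\{v^*(0,x)-v^*(0,y):\ x\in K,\ y\in X,\ |x-y|\le r\}.
\]

\begin{theorem}[Uniform convergence under accessibility]\label{uniform}
Let $K$ be a nonempty compact subset of $(\mathrm{int}\,X_0)\setminus S$, and let $q:=\max_KQ$.
\begin{enumerate}
\item[(a)] If the restriction of $v^*(0,\cdot)$ to $K$ is continuous, in particular if $K$ is a single point, then every maximizing sequence converges to $v^*$ uniformly on $\Gamma(K,\tau)$, for every $\tau\in(0,T]$.
\item[(b)] Suppose that $\xi_0$ dominates a positive multiple of the Lebesgue measure near $K$. There are $C,s_0>0$ such that, for every admissible $v$, every optimal arc starting in $K$, every $t\in(0,T]$ and every $0<s\le\min(t,s_0)$,
\[
0\le e_v(t,x(t))\le\theta(Cs)+Cs+C\,\frac{\gamma(v)}{s^q}.
\]
If moreover $v^*(0,\cdot)$ is Lipschitz near $K$, then for the same $v$, arcs and times,
\begin{equation}\label{rate}
0\le v^*(t,x(t))-v(t,x(t))\le C\Big(\gamma(v)^{1/(q+1)}+\frac{\gamma(v)}{t^q}\Big).
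\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Cover $K$ by finitely many neighborhoods given by Lemma \ref{lower}. We obtain $s_0\le1$ and a compact neighborhood $K'\subset X_0$ of $K$ on which the lemma holds with exponent $q$ and uniform constants. In case (b), take $K'$ within the neighborhood where $\xi_0$ is bounded below. Let $C_0$ bound $|f|$ and $|l|$ on $X\times U$, and decrease $s_0$ so that $2C_0s_0<\mathrm{dist}(K,\R^n\setminus K')$.

Let $x(\cdot)$ be an optimal arc starting in $K$, let $0<s\le\min(t,s_0)$, and let $y\in B_s(x(s))$. A trajectory of duration $s$ from $y$ to $x(s)$ stays within distance $2C_0s$ of $x(0)$. It thus lies in $K'\subset X$, so it is an arc, of cost at most $C_0s$. By optimality, $v^*(s,x(s))\le v^*(0,x(0))+C_0s$. Hence
\[
D\big((0,y),(s,x(s))\big)\le2C_0s+v^*(0,x(0))-v^*(0,y)\le2C_0s+\theta(2C_0s).
\]
Lemma \ref{prop} now gives
\begin{equation}\label{key}
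e_v(t,x(t))\le e_v(s,x(s))\le\theta(2C_0s)+2C_0s+\frac{\gamma(v)}{\xi_0(B_s(x(s)))}.
\end{equation}

To prove (a), fix $s\le\min(\tau,s_0)$, and let $x$ be within distance $C_0s$ of $K$. The open set given by Lemma \ref{lower}(c) lies in $B_s(x)\subset X_0$, so it has positive $\xi_0$-measure. By compactness, $\xi_0(B_s(x))$ has a positive lower bound over all such $x$. For a maximizing sequence, (\ref{key}) gives
\[
\limsup_{k\to\infty}\ \sup_{\Gamma(K,\tau)}e_{v_k}\le\theta(2C_0s)+2C_0s.
\]
It remains to see that $\theta(r)\to0$ as $r\to0$. Let $x_j\in K$ and $y_j\in X$ with $|x_j-y_j|\to0$. Along a subsequence both tend to some $x\in K$. Then $v^*(0,x_j)\to v^*(0,x)$ by assumption, while $\liminf v^*(0,y_j)\ge v^*(0,x)$ by lower semicontinuity. This proves (a).

The first bound in (b) follows from (\ref{key}) and Lemma \ref{lower}(a). In the Lipschitz case, $\theta(Cs)=O(s)$ after decreasing $s_0$. If $\gamma(v)>0$, take $s=\min(t,s_0,\gamma(v)^{1/(q+1)})$ and use $s_0^{-q}\le(T/s_0)^qt^{-q}$ to obtain (\ref{rate}). If $\gamma(v)=0$, let $s\to0$.
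\end{proof}

Only a short initial piece of the arc is perturbed in this proof. Afterwards the arc may follow the boundary of $X$, and the terminal constraint may be active. The Lipschitz assumption in (b) holds, by Gronwall's lemma, when all trajectories starting near $K$ stay in $X$ and end in $X_T$.

Suppose that $S\ne\R^n$, that $\xi_0$ is absolutely continuous, and that $\xi_0(\partial X_0)=0$. By Lusin's theorem, part (a) then applies to compact sets $K$ of $\xi_0$-measure arbitrarily close to one. These sets do not depend on the maximizing sequence, and no subsequence has to be extracted.

\subsection{Necessity and sharpness}

\begin{theorem}[Converse statements]\label{sharp}
Suppose that $\xi_0$ is absolutely continuous.
\begin{enumerate}
\item[(a)] There is a maximizing sequence of polynomials such that $\liminf_kv_k(t,x)=-\infty$ at every $(t,x)\in Z$ with $t=0$ or $x\in S$. It diverges at every point of every arc starting in $S$.
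\item[(b)] If $\xi_0$ has a bounded density and $x(\cdot)$ is an optimal arc starting at $x_0\notin S$, there is $\kappa>0$ such that
\[
W((t,x(t)),\varepsilon)\ge\kappa\,\varepsilon/t^{Q(x_0)}\qquad\text{for all }t\in(0,T],\ \varepsilon>0.
\]
\item[(c)] Let $g_1,\dots,g_m$ be polynomial vector fields whose brackets span $\R^n$ at $x_0\in X$. Let $U$ consist of $0$ and of the signed coordinate vectors of $\R^m$, and take $f=\sum_iu_ig_i(x)$, $l=|u|^2$, $l_T=0$, $X_T=X$. The constant arc $x_0$ is optimal. If $\xi_0$ has a bounded density, there is $\kappa>0$ such that
\[
W((t,x_0),\varepsilon)\ge\kappa\,\varepsilon^{1/(Q(x_0)+1)}\qquad\text{for all }t\in(0,T],\ \varepsilon>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The points considered in (a) form a compact set $\Sigma$. For $z\in\Sigma$ we have $c(\cdot,z)=+\infty$ almost everywhere for $\mu_0$. This is clear if $t=0$, and it follows from Lemma \ref{upper}(a) if $x\in S$. Given $j\ge1$, formula (\ref{formula}) provides an admissible polynomial $v$ with $\gamma(v)<1/j$ and $v<-j$ at $z$, hence near $z$. Finitely many of these neighborhoods cover $\Sigma$. Listing the corresponding polynomials for $j=1,2,\dots$ gives the sequence. The last assertion of (a) follows from Lemma \ref{upper}(a).

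For (b), let $z:=(t,x(t))$. By Lemma \ref{upper}(b), we have $\mu_0\{D(\cdot,z)<\infty\}\le Ct^{Q(x_0)}$ for small $t$, and for all $t\in(0,T]$ after increasing $C$. By (\ref{psi}), $\Psi_z(a)\le Cat^{Q(x_0)}$, and we conclude with (\ref{W}).

In (c), we have $v^*=0$ and $D=c$. The fields $F_u$ span the same space as $\partial_t,g_1,\dots,g_m$, and $\partial_t$ commutes with the $g_i$. So for $k\ge1$, the brackets of the $g_i$ of length at most $k$ have rank $r_k-1$. It follows that $Q(x_0)$ is the least total length of $n$ such brackets independent at $x_0$. The velocity of an arc is $\sum a_ig_i$ with $\sum|a_i|\le\langle l,\omega_t\rangle$. Hence the states $y$ with $D((0,y),(t,x_0))<a$ lie in the ball of radius $a$ around $x_0$ for the fields $g_i$. Their $\xi_0$-measure is at most $Ca^{Q(x_0)}$ for small $a$, and for all $a$ after increasing $C$. Thus $\Psi_{(t,x_0)}(a)\le Ca^{Q(x_0)+1}$, and we conclude with (\ref{W}).
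\end{proof}

Let $\xi_0$ be absolutely continuous, let $x(\cdot)$ be an optimal arc starting in $\mathrm{int}\,X_0$, and let $t\in(0,T]$. By Theorems \ref{uniform} and \ref{sharp}, \emph{all maximizing sequences converge to $v^*$ at $(t,x(t))$ if and only if $x(0)\notin S$}. This criterion does not involve the costs. If $S=\R^n$, some maximizing sequence converges at no point of $Z$, although (\ref{hp}) holds.

For a bounded density and $K=\{x_0\}$, the second term of (\ref{rate}) is needed in every problem. In the problems of part (c), with a density which is also bounded below near $x_0$, the worst-case error is of exact order $\varepsilon^{1/(q+1)}+\varepsilon/t^q$ for all $t\in(0,T]$ and $\varepsilon>0$. If $n\ge2$, every integer $q\ge n$ occurs: take $x_0=0$, $g_i=\partial_{x_i}$ for $i<n$, and $g_n=x_1^{q-n}\partial_{x_n}$.

\subsection{Nonsingular arcs}

At a fixed time, the exponent can be improved when first order variations of the control move the state in $n$ independent directions. Given an arc $x(\cdot)$ with control $\omega$, let $R$ solve $\dot R=\langle\partial_xf(x(s),\cdot),\omega_s\rangle R$ with $R(0)=I$. The arc is \emph{nonsingular on $[0,\tau]$} if the vectors
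\[
b(\omega'):=\int_0^\tau R(s)^{-1}\langle f(x(s),\cdot),\omega'_s-\omega_s\rangle\,ds
\]
span $\R^n$ as $\omega'$ ranges over relaxed controls.

\begin{theorem}[Rate along a nonsingular arc]\label{regular}
Let $x(\cdot)$ be an optimal arc which, on $[0,\tau]$, is nonsingular and lies in $\mathrm{int}\,X$. Suppose that near $x(0)$ the function $v^*(0,\cdot)$ is Lipschitz and $\xi_0$ dominates a positive multiple of the Lebesgue measure. There is $C$ such that, for all admissible $v$ and all $t\in[\tau,T]$,
\[
e_v(t,x(t))\le C\big(\gamma(v)^{1/(n+1)}+\gamma(v)\big).
\]
\end{theorem}

\begin{proof}
Choose $\omega^1,\dots,\omega^n$ such that the $b(\omega^i)$ are independent. For small $a\in\R^n$, solve the dynamics backward from $(\tau,x(\tau))$ with the signed measures $\omega+\sum a_i(\omega^i-\omega)$, and let $y(a)$ be the state at time $0$. The map $y$ is continuously differentiable, with $\partial y/\partial a_i(0)=-b(\omega^i)$. So it is a local diffeomorphism, and $\xi_0(y([0,s]^n))\ge\kappa s^n$ for $s\le s_0$, with $s_0$ small.

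For $a\in[0,s]^n$ and $s_0\le1/n$, the perturbed control is a relaxed control. Its trajectory and its cost on $[0,\tau]$ are within $Cs$ of those of $x(\cdot)$. For $s_0$ small it is therefore an arc, and $D((0,y(a)),(\tau,x(\tau)))\le Cs$. Lemma \ref{prop} gives $e_v(t,x(t))\le Cs+C\gamma(v)/s^n$, and we optimize over $s\in(0,s_0]$.
\end{proof}

The exponent $1/(n+1)$ is attained in Theorem \ref{sharp}(c) with $g_i=\partial_{x_i}$, $i=1,\dots,n$.

\subsection{Initial data spread in time and space}\label{sec:st}

We return to a general $\mu_0$, which covers objectives integrated over time and space as in \cite{jp20}. Let $\Omega$ be the set of points $(t,x)$ with $x\notin S$ which are interior, in $\R^{1+n}$, to the support of $\mu_0$.

\begin{theorem}[Convergence at every accessible interior point]\label{spacetime}
Let $(v_k)$ be a maximizing sequence. Then
\begin{equation}\label{epi}
\liminf_{k\to\infty}v_k(z_k)\ge v^*(z)\qquad\text{whenever } z_k\to z\in\Omega.
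\end{equation}
In particular $v_k\to v^*$ at every point of $\Omega$, including the points of discontinuity of $v^*$. Moreover, for every compact set $\Gamma\subset\Omega$:
\begin{enumerate}
\item[(a)] if $\Gamma\cap\{v^*\le r\}$ is nonempty, it is the Hausdorff limit of $\Gamma\cap\{v_k\le r\}$;
\item[(b)] if the restriction of $v^*$ to $\Gamma$ is continuous, then $v_k\to v^*$ uniformly on $\Gamma$;
\item[(c)] if, near $\Gamma$, $v^*$ is Lipschitz and $\mu_0$ dominates a positive multiple of the Lebesgue measure, then $\sup_\Gamma e_v\le C(\gamma(v)^{1/(q+2)}+\gamma(v))$ for all admissible $v$, where $q:=\max_{(t,x)\in\Gamma}Q(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r<v^*(z)$. By lower semicontinuity, $v^*>r$ on a ball around $z$ contained in $\Omega$. For small $s$, take $P$ and $P'$ from Lemma \ref{lower}(b). After shrinking $P'$, the connecting trajectories last at most $2s$ and stay in this ball, so they are arcs. Also $\mu_0(P)>0$, since $P$ is open and lies in the support of $\mu_0$. Once $z_k\in P'$, inequality (\ref{sub}) gives $v_k(z_k)\ge r-e_{v_k}(z')-Cs$ for all $z'\in P$. Averaging over $P$, we obtain
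\[
v_k(z_k)\ge r-Cs-\gamma(v_k)/\mu_0(P).
\]
Letting $k\to\infty$, then $s\to0$, then $r\to v^*(z)$ proves (\ref{epi}). Pointwise convergence follows because $v_k\le v^*$.

The sets $\Gamma\cap\{v_k\le r\}$ contain $\Gamma\cap\{v^*\le r\}$. By (\ref{epi}), applied to subsequences, every cluster point of a sequence picked from the former sets belongs to the latter. This proves (a). If (b) failed, then along a subsequence there would be points $z_k\to z$ in $\Gamma$ with $v_k(z_k)\le v^*(z_k)-a$ for some $a>0$. Since $v^*(z_k)\to v^*(z)$, this contradicts (\ref{epi}).

For (c), let $z=(t,x)\in\Gamma$ and $P:=\{(t-\tau,y):0\le\tau\le s,\ y\in B_\tau(x)\}$. For $s\le s_0$, with constants uniform on $\Gamma$, we have $D(\cdot,z)\le Cs$ on $P$, and $\mu_0(P)\ge\kappa s^{q+1}$ by Lemma \ref{lower}(a). We apply (\ref{average}) and optimize over $s$.
\end{proof}

\section{Illustrations}

In the following scalar examples, $\xi_0$ is uniform on $X_0=[-1,1]$ and $X_T=X$. The first two use the dynamics and costs of the numerical experiments of \cite{hp14}.

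\subsection{A turnpike problem}

Let $f=1+x-xu$, $U=[0,3]$, $l=x+u$, $l_T=0$ and $T=2$. Take an interval $X$ containing all trajectories which start in $X_0$. The fields for $u=0$ and $u=3$ differ by $3x\partial_x$, and their bracket is $-3\partial_x$. Thus $S$ is empty, $Q(0)=2$, and $Q=1$ elsewhere. By Theorem \ref{uniform}, a gap $\varepsilon$ guarantees an error $O(\varepsilon^{1/3}+\varepsilon/t^2)$, simultaneously on all optimal arcs starting in a compact subset of $(-1,1)$. If this subset avoids $0$, the bound becomes $O(\varepsilon^{1/2}+\varepsilon/t)$.

\subsection{A linear quadratic regulator}

Let $f=x+u$, $l=10x^2+u^2$, $l_T=0$, $T=1$, $X=[-3,3]$ and $U=[-12,12]$. Let $\dot\rho=\rho^2-2\rho-10$ with $\rho(1)=0$, so that $0\le\rho<1+\sqrt{11}$ and $l+{\mathcal L}(\rho x^2)=(u+\rho x)^2$. Define
\[
\varphi(t):=\exp\int_0^t(1-\rho(s))\,ds,\qquad G(t):=\int_0^t\varphi(s)^{-2}ds.
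\]
The optimal arc from $x_0\in X_0$ is $\varphi(t)x_0$. Along it the constraints are inactive and $v^*=\rho x^2$. Let $t>0$ and $z:=(t,\varphi(t)x_0)$. An arc from $(0,y)$ to $z$ satisfies $x_0-y=\int_0^tw/\varphi$, where $w:=\langle u,\omega\rangle+\rho x$. For $y\in X_0$, the Jensen and Cauchy-Schwarz inequalities give
\[
D((0,y),z)\ge(y-x_0)^2/G(t).
\]
Equality holds for $y$ close to $x_0$, with $w=(x_0-y)/(G(t)\varphi)$. If $|x_0|<1$, it follows that $\Psi_z(a)=\frac23G(t)^{1/2}a^{3/2}$ for small $a$. By Theorem \ref{exact}, for small $\varepsilon$,
\[
W(z,\varepsilon)=\Big(\frac{9\,\varepsilon^2}{4\,G(t)}\Big)^{1/3}.
\]
If $|x_0|=1$, the same formula holds with $2\varepsilon$ in place of $\varepsilon$. In this problem the exact formula gives a better exponent than the general bound, as well as convergence on the arcs which start on the boundary of $X_0$.

\subsection{Divergence from the boundary of the initial set}

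This last feature is not general. Let $f=u$, $U=[-1,1]$, $l=0$, $l_T=-x$, $T=1$ and $X=[-2,2]$. The set $S$ is empty, and $v^*(0,x)=-x-1$ on $X_0$. The optimal arc from $x_0=1$ is $1+t$, and no other point of $X_0$ can reach $(t,1+t)$. By Theorem \ref{exact}, $W((t,1+t),\varepsilon)=+\infty$ for every $\varepsilon>0$. The interior of $X_0$ therefore cannot be replaced by $X_0$ in Theorem \ref{uniform}.

\end{document}
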